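\documentclass[11pt]{article}
\usepackage[textwidth=16cm,textheight=23cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\tP}{\widetilde{\mathsf{P}}}
\newcommand{\tE}{\widetilde{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{On the limits of the Gaussian tail comparison\\
for spherical sums with matrix coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $U_1,U_2,\dots$ be independent and uniform on the unit sphere in $\R^d$, and let $Z_1,Z_2,\dots$ be independent standard normal vectors in $\R^d$. Let $c(d,m)$ be the least $c$ such that
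\[
\P\big(\sqrt d\,(A_1U_1+\dots+A_nU_n)\notin K\big)\le c\,\P(A_1Z_1+\dots+A_nZ_n\notin K)
\]
for all $n$, all $m\times d$ matrices $A_i$, and all closed convex sets $K\subseteq\R^m$. We prove that
\[
e^{m/(26d)}\le c(d,m)\le e^{12m/d},
\]
with the lower bound coming from $\ell_1$ balls. So the dimension-free comparison of Nayar--Tkocz and Pinelis extends to matrix coefficients and all norms exactly as long as $m=O(d)$. For square matrices, $c=32$ suffices. If $m$ is unrestricted, $d\to\infty$, and $n/d\to\tau<\infty$, then the best constant for $n$ summands tends to $1/(1-\Phi(\sqrt{\tau/8}\,))$, where $\Phi$ is the standard normal distribution function. This limit passes Pinelis's constant $2e^3/9$ at $\tau=4.60\dots$.
\end{abstract}

An inequality with a dimension-free constant invites two questions. One is how small the constant can be made. The other is how much of the structure of the problem can be given up before no such constant exists. The second question matters whenever the hypotheses include an exact symmetry, since symmetry is easily lost. For instance, a sum of spherically invariant vectors usually stops being spherically invariant once each summand is passed through its own linear map.

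A counterexample alone answers this question only in part, because it may lie far from the place where the inequality first breaks down. To locate that place, one needs a lower bound on the constant together with an upper bound of the same form. This note gives such a pair of bounds for the Gaussian tail comparison of \cite{NT,P16}.

We first recall that comparison. Let $\|\cdot\|$ denote the Euclidean norm and $\Phi$ the standard normal distribution function. Let $Z,Z_1,Z_2,\dots$ be independent standard normal vectors in $\R^d$, and put
\[
U_i:=Z_i/\|Z_i\|,\qquad V_i:=\sqrt d\,U_i,\qquad R_i:=\|Z_i\|/\sqrt d,
\]
with $U,V,R$ obtained in the same way from $Z$. Then $U_i$ is uniform on the unit sphere, $Z_i=R_iV_i$, the $R_i$'s and $V_i$'s are jointly independent, and $V_i$ has the same covariance matrix as $Z_i$. Oleszkiewicz conjectured that
\begin{equation}\label{eq:scalar}
\P(\|a_1V_1+\dots+a_nV_n\|>u)\le c\,\P(\|a_1Z_1+\dots+a_nZ_n\|>u)
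\end{equation}
for all real $a_1,\dots,a_n,u$, with an absolute constant $c$. For $d=1$ this is the Rademacher--Gaussian comparison of Pinelis \cite{P94}, in which the best constant, $3.17\dots$, was found by Bentkus and Dzindzalieta \cite{BD}. Nayar and Tkocz \cite{NT} proved the conjecture with $c=397$, adapting an induction from \cite{BGH}. Pinelis \cite{P16} obtained $c=2e^3/9=4.46\dots$. He used the inequality of Baernstein and Culverhouse \cite{BC} for bisubharmonic functions, that is, functions $f$ with $\Delta^2f\ge0$.

Both sums in \eqref{eq:scalar} are spherically invariant. Conditioning on their direction therefore shows that \eqref{eq:scalar} holds, with the same $c$, for every norm on $\R^d$. The note \cite{P16} also contrasts this setting with that of \cite{P94}, where each summand lives on its own line. To include both settings, take any $m\times d$ matrices $A_1,\dots,A_n$, put
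\[
S:=A_1V_1+\dots+A_nV_n,\qquad G:=A_1Z_1+\dots+A_nZ_n,
\]
and consider the inequality
\begin{equation}\label{eq:main}
\P(S\notin K)\le c\,\P(G\notin K).
\end{equation}
Let $c(d,m,n)$ be the least $c$ for which \eqref{eq:main} holds for all such matrices and all closed convex sets $K\subseteq\R^m$. It is nondecreasing in $m$ and $n$. Let $c(d,m):=\sup_nc(d,m,n)$.

Several cases of \eqref{eq:main} have been studied. He, Tkocz and Wyczesany \cite{HTW} found the best constant, $1.345\dots$, for sums of uniform random variables, which is the case $d=3$, $m=1$, $K=[-u,u]$. Chasapis, Liu and Tkocz \cite{CLT} treated $d=1$, $m=2$ and centered Euclidean discs. In \cite[Section~4.2]{CLT} they suggested extending \eqref{eq:scalar} to matrix coefficients. They also observed there that, for $d=1$, the $\ell_1$ norm forces the constant to grow exponentially in $m$. Our examples develop that observation.

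The first result says that the constant stays bounded if and only if either the dimension of the target space or the number of summands is $O(d)$.

\begin{theorem}\label{th:1}
For all natural $d,m,n$, with $r:=\min(m,n)/d$,
\begin{equation}\label{eq:th1}
e^{r/26}\le c(d,m,n)\le\exp\big(1+1.28\sqrt r+1.16\,r\big).
\end{equation}
In particular, $c(d,d)<32$. The lower bound remains true if $K$ in \eqref{eq:main} is restricted to centered $\ell_1$ balls.
\end{theorem}

When $n$ is unrestricted, $\ln c(d,m)$ is of the order $m/d$ throughout, including for small $m/d$.

\begin{theorem}\label{th:2}
For all natural $d$ and $m$,
\begin{equation}\label{eq:th2}
e^{m/(26d)}\le c(d,m)\le e^{12m/d}.
\end{equation}
If $d\ge6m$, then convexity is not needed: for all $n$, all $A_1,\dots,A_n$, and all Borel sets $B\subseteq\R^m$,
\begin{equation}\label{eq:borel}
\P(S\in B)\le e^{12m/d}\,\P(G\in B).
\end{equation}
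\end{theorem}

When $m$ is unrestricted instead, the limit of the best constant can be found exactly.

\begin{theorem}\label{th:3}
If $d\to\infty$, $n/d\to\tau\in[0,\infty)$, and $m\ge nd$, then
\[
c(d,m,n)\longrightarrow\frac1{1-\Phi\big(\sqrt{\tau/8}\,\big)}.
\]
\end{theorem}

This limit equals $2e^3/9$ at $\tau=4.60\dots$. Hence, for all large enough $d$, the constant of \cite{P16} is valid for linear maps into every normed space if $n\le4.6\,d$, and it fails in some normed space if $n\ge4.7\,d$.

The proofs in \cite{NT,P16} come down to estimates for the Euclidean norm of a normal vector with identity covariance matrix, and no such reduction is available here. We replace the summands by Gaussian ones in two stages. A suitably chosen group of $O(m)$ summands is replaced all at once. The rest are replaced one at a time, as in Lindeberg's method, but with multiplicative errors. The theorems follow from the next four lemmas, of which the first supplies the lower bound.

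\begin{lemma}\label{lem:lower}
Let $\theta$ and $g$ be the first coordinates of $V$ and $Z$. Then
\[
\E e^{2|\theta|/5}\ge\Big(1+\frac1{25d}\Big)\E e^{2|g|/5}.
\]
\end{lemma}

\begin{lemma}\label{lem:convex}
Let $p(d,n):=\inf_{b\in\R^n}\P\big(\sum_{i=1}^nb_i(R_i-1)\ge0\big)$. Then, for all $m$,
\[
c(d,m,n)\le\frac1{p(d,n)}\le\exp\Big\{\Big(1+\frac27\sqrt{n/d}\,\Big)^2\Big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:borel}
If $d\ge6m$ and $n\le2m$, then $\P(S\in B)\le e^{9m/d}\P(G\in B)$ for all Borel sets $B\subseteq\R^m$.
\end{lemma}

\begin{lemma}\label{lem:reduce}
Fix $d$, $m$, an integer $k>m$, and a translation-invariant class $\mathcal B$ of Borel subsets of $\R^m$. Suppose that $\P(S\in B)\le c\,\P(G\in B)$ for all $B\in\mathcal B$ and all $A_1,\dots,A_n$ with $n\le k$. Then the same holds for all $n$, with $c$ replaced by
\[
c\,\exp\frac{3m^2}{d\,(k-m)}.
\]
\end{lemma}

Lemma~\ref{lem:reduce} rests in turn on the following bound, where $x_-:=\max(0,-x)$. For bisubharmonic $f$ the last term vanishes, and one recovers the one-summand case of the inequality from \cite{BC} used in \cite{P16}.

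\begin{lemma}\label{lem:defect}
If $f\colon\R^d\to\R$ is smooth and bounded, with bounded derivatives of orders up to $4$, then
\[
\E f(V)\le\E f(Z)+\frac1{2d}\,\E\big(\Delta^2f(Z)\big)_-.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Let $l:=\min(m,n)$, and let $e_1,\dots,e_m$ be the standard basis of $\R^m$. For $v=(v_1,\dots,v_d)$, put $A_iv:=v_1e_i$ if $i\le l$ and $A_iv:=0$ otherwise. The $\ell_1$ norms $|S|_1$ and $|G|_1$ are then sums of $l$ independent copies of $|\theta|$ and $|g|$, respectively.

Suppose that $\P(|S|_1>u)\le c\,\P(|G|_1>u)$ for all $u>0$. Letting $u\downarrow0$ gives $c\ge1$, so the inequality holds for all real $u$. Multiply it by $\frac25e^{2u/5}$ and integrate over $\R$. By Lemma~\ref{lem:lower},
\[
c\ge\frac{\E e^{2|S|_1/5}}{\E e^{2|G|_1/5}}\ge\Big(1+\frac1{25d}\Big)^l\ge e^{l/(25d+1)}\ge e^{r/26}.
\]

If $n\le m$, the upper bound in \eqref{eq:th1} follows from Lemma~\ref{lem:convex}. If $n>m$, combine Lemma~\ref{lem:convex} with Lemma~\ref{lem:reduce}, taking $k=5m$ and letting $\mathcal B$ consist of the complements of closed convex sets. This gives
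\[
\ln c(d,m,n)\le\big(1+\tfrac27\sqrt{5r}\,\big)^2+\tfrac34\,r\le1+1.28\sqrt r+1.16\,r.
\]
Finally, $e^{3.44}<32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
The lower bound is that of Theorem~\ref{th:1} with $n=m$. If $d\ge6m$, then Lemma~\ref{lem:borel} and Lemma~\ref{lem:reduce} with $k=2m$ yield \eqref{eq:borel}, and hence the upper bound. If $m/d>1/6$, then \eqref{eq:th1} gives $\ln c(d,m)\le(6+1.28\sqrt6+1.16)\,m/d<12m/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}]
Equip $(\R^d)^n$ with the norm $\|x_1\|+\dots+\|x_n\|$, and let $A_i$ embed $\R^d$ as the $i$th factor. The norm of $S$ is then $n\sqrt d$, while that of $G$ is $(R_1+\dots+R_n)\sqrt d$. Take centered balls whose radii increase to $n\sqrt d$. Together with Lemma~\ref{lem:convex}, this shows that, for $m\ge nd$,
\begin{equation}\label{eq:sandwich}
\frac1{\P(R_1+\dots+R_n\ge n)}\le c(d,m,n)\le\frac1{p(d,n)}.
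\end{equation}

By Stirling's formula, $1-\E R\sim1/(4d)$, and so $\Var R=1-(\E R)^2\sim1/(2d)$. By the central limit theorem for $R^2$, the variable $\xi:=(R-\E R)/\sqrt{\Var R}$ converges in law to a standard normal variable $g$. Since $\E\xi^2=\E g^2$, the two can be coupled so that $\E(\xi-g)^2\to0$. For independent copies $(\xi_i,g_i)$ of this centered pair and any unit vector $b\in\R^n$, we have $\E\big(\sum_ib_i\xi_i-\sum_ib_ig_i\big)^2=\E(\xi-g)^2$. Hence, uniformly in $n$ and in unit vectors $b$,
\[
\P\Big(\sum_ib_i(R_i-1)\ge0\Big)=1-\Phi\Big(\eta\sum_ib_i\Big)+o(1),
\qquad\eta:=\frac{1-\E R}{\sqrt{\Var R}}\sim\frac1{\sqrt{8d}}.
\]
The maximum of $\sum_ib_i$ is $\sqrt n$, attained at $b_1=\dots=b_n=1/\sqrt n$. So both denominators in \eqref{eq:sandwich} tend to $1-\Phi(\sqrt{\tau/8}\,)$.
\end{proof}

For Lemmas~\ref{lem:lower} and~\ref{lem:convex} we need Wallis-type bounds on $\sigma=\sigma_d:=1/\E R=\sqrt{d/2}\;\Gamma(\frac d2)/\Gamma(\frac{d+1}2)$:
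\begin{equation}\label{eq:sigma}
\Big(1+\frac1{4d}\Big)^2\le\sigma_d^2\le1+\frac4{7d}.
\end{equation}
To check them, note that $\sigma_d\to1$ and $\sigma_{d+2}^2/\sigma_d^2=d(d+2)/(d+1)^2$. The identity
\[
d(d+1)^2(4d+9)^2-(d+2)^3(4d+1)^2=4d^2+5d-8
\]
shows that $\sigma_d/(1+\frac1{4d})$ decreases when $d$ is replaced by $d+2$, which gives the lower bound. The identity
\[
(d+2)^2(7d+4)-(d+1)^2(7d+18)=d-2
\]
shows that $\sigma_d^2/(1+\frac4{7d})$ does not decrease under this replacement if $d\ge2$. This gives the upper bound for $d\ge2$, and $\sigma_1^2=\pi/2<11/7$.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Since $g=R\theta$, we have $\E|\theta|^j=\E|g|^j/\E R^j$. We claim that
\begin{equation}\label{eq:moments}
\frac1{\E R^j}\ge1-\frac{j(j-2)}{4d}\qquad\text{for }j=0,1,2,\dots.
\end{equation}
For $j=0$ and $j=2$ this is an equality, and for $j=1$ it is part of \eqref{eq:sigma}. Next, $\E R^{j+2}=(1+j/d)\E R^j$. Thus $1/\E R^3\ge(4d+1)/(4d+4)\ge1-3/(4d)$. For $j\ge2$ we have $\E R^j\ge1$, so that $1/\E R^{j+2}\ge1/\E R^j-j/d$. Now \eqref{eq:moments} follows by induction.

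Let $M(\lambda):=\E e^{\lambda|g|}=2e^{\lambda^2/2}\Phi(\lambda)$, so that $M'(\lambda)=\lambda M(\lambda)+\sqrt{2/\pi}$. For $\lambda>0$, multiply \eqref{eq:moments} by $\lambda^j\E|g|^j/j!$ and sum over $j$ to get
\[
\frac{\E e^{\lambda|\theta|}}{M(\lambda)}
\ge1+\frac{\lambda M'(\lambda)-\lambda^2M''(\lambda)}{4d\,M(\lambda)}
=1+\frac1{4d}\Big(\frac{(\lambda-\lambda^3)\sqrt{2/\pi}}{M(\lambda)}-\lambda^4\Big).
\]
At $\lambda=2/5$ we have $M(\lambda)=1.420\dots$, and the expression in the large parentheses is $0.163\ldots>4/25$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
We start with the separation argument familiar from L\'evy-type inequalities. Fix values of $V_1,\dots,V_n$ for which $S\notin K$. Choose $v\in\R^m$ with $v\cdot y<v\cdot S$ for all $y\in K$, and put $b_i:=v\cdot A_iV_i$. Then $v\cdot(G-S)=\sum_ib_i(R_i-1)$, and $G\notin K$ whenever this sum is nonnegative. So $\P(G\notin K\mid V_1,\dots,V_n)\ge p(d,n)$ on the event $\{S\notin K\}$, which proves the first inequality.

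For the second, fix $b\ne0$ and let $H:=\{\sum_ib_i(R_i-1)\ge0\}$. Let $\tP$ be the law under which $Z_1,\dots,Z_n$ are independent $N(0,\sigma^2I_d)$ vectors. Under $\tP$, the $R_i$'s are independent, with mean $1$ and log-concave densities. Hence $\sum_ib_i(R_i-1)$ has mean $0$ and a log-concave density. By Gr\"unbaum's inequality (see \cite[Lemma~5.4]{LV}), any such variable is nonnegative with probability at least $1/e$. Thus $q:=\tP(H)\ge1/e$.

Put $\delta:=\sigma^2-1$ and $x:=\delta\sqrt{nd}/2$. By \eqref{eq:sigma}, $x\le\frac27\sqrt{n/d}$. Under $\tP$, the logarithm $L$ of the density of $\tP$ with respect to $\P$ is distributed as $\frac\delta2\chi^2_{nd}-\frac{nd}2\ln(1+\delta)$. Its mean is at most $nd\delta^2/4=x^2$, and its variance is $2x^2$. The Cauchy--Schwarz inequality for the covariance of $L$ and $1_H$ gives
\[
\tE(L\mid H)\le x^2+x\sqrt{2(1-q)/q}\le x^2+x\sqrt{2(e-1)}\le x^2+2x.
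\]
By Jensen's inequality, $\P(H)=q\,\tE(e^{-L}\mid H)\ge e^{-(1+x)^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:borel}]
The idea is to view $S$ as $G$ conditioned on $R_1=\dots=R_n=1$, and then to reverse the conditioning. We may assume that not all the $A_j$'s vanish. After restricting to the span of their ranges and making a linear change of variables, we may assume that they map into $\R^l$ for some $l\le m$ and that $\sum_jA_jA_j^T=I_l$. The numbers $t_j:=\tr(A_jA_j^T)$ then sum to $l$. The block matrix $A:=[A_1,\dots,A_n]$ has orthonormal rows. Let the rows of a matrix $D$ complete them to an orthonormal basis of $\R^{nd}$.

Given $G=x$, the vector $(Z_1,\dots,Z_n)$ is distributed as $A^Tx+D^TW$, where $W$ is standard normal in $\R^{nd-l}$. Let $\psi_x$ be the corresponding conditional characteristic function of
\[
\Lambda:=\tfrac12\big(\|Z_1\|^2,\dots,\|Z_n\|^2\big).
\]
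For $y\in\R^n$, let $Y$ be the block-diagonal matrix with blocks $y_jI_d$, and let $J:=I_{nd}-\ii Y$. Then $y\cdot\Lambda$ is $\frac12W^TDYD^TW$ plus a real affine function of $W$. For a standard normal $g$ and real $\mu,\beta$,
\[
\big|\E e^{\ii\mu g^2/2+\ii\beta g}\big|=|1-\ii\mu|^{-1/2}\exp\Big(-\frac{\beta^2}{2(1+\mu^2)}\Big)\le|1-\ii\mu|^{-1/2}.
\]
Diagonalizing $DYD^T$ and then using Jacobi's identity for complementary minors, we get
\begin{equation}\label{eq:psi}
|\psi_x(y)|\le|\det(DJD^T)|^{-1/2}=|\det J|^{-1/2}\,|\det(AJ^{-1}A^T)|^{-1/2}.
\end{equation}

Here $|\det J|=\prod_j(1+y_j^2)^{d/2}$. The matrix $AJ^{-1}A^T$ has a symmetric imaginary part and the positive definite real part $C:=\sum_jA_jA_j^T/(1+y_j^2)$. Hence $|\det(AJ^{-1}A^T)|\ge\det C$. We bound $\det C$ as in the Ball--Barthe inequality (cf.\ \cite{Barthe}). If $v$ is a unit eigenvector of $C$, then $\sum_j\|A_j^Tv\|^2=1$, and the arithmetic--geometric mean inequality gives $v\cdot Cv\ge\prod_j(1+y_j^2)^{-\|A_j^Tv\|^2}$. Multiplying over an orthonormal eigenbasis yields $\det C\ge\prod_j(1+y_j^2)^{-t_j}$. So \eqref{eq:psi} implies
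\[
|\psi_x(y)|\le\prod_j(1+y_j^2)^{-(d-2t_j)/4},\qquad\text{where }\ (d-2t_j)/4\ge1.
\]

Watson's inequality \cite{Watson} states that $\Gamma(a)/\Gamma(a-\frac12)>\sqrt{a-3/4}$ for $a\ge1$. Equivalently, $\int_\R(1+s^2)^{-a}\,ds<\sqrt{\pi/(a-3/4)}$. By Fourier inversion, for every $x$ the conditional density of $\Lambda$ is therefore bounded by
\[
h:=\prod_j\big(\pi(d-2t_j-3)\big)^{-1/2}.
\]
Unconditionally, the coordinates of $\Lambda$ are independent gamma variables with shape $d/2$. By Stirling's bound $\Gamma(a)\le\sqrt{2\pi}\,a^{a-1/2}e^{-a+1/(12a)}$, their joint density at the point $(d/2,\dots,d/2)$ is at least $h_0:=(\pi d)^{-n/2}e^{-n/(6d)}$.

Let $N$ be a small cube centered at that point, and let $f\ge0$ be bounded and continuous on $\R^l$. Then
\[
\E\big(f(G)\mid\Lambda\in N\big)\le\frac{h\operatorname{vol}(N)}{\P(\Lambda\in N)}\,\E f(G).
\]
As $N$ shrinks, the left side tends to $\E f(S)$, because $G=\sum_jR_jA_jV_j$ and the $V_j$'s are independent of $\Lambda$. Hence the law of $S$ is at most $h/h_0$ times the law of $G$.

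Finally, the numbers $s_j:=(2t_j+3)/d$ satisfy $s_j\le5/6$ and $\sum_js_j\le8m/d$. By convexity, $-\ln(1-s)\le\frac65(\ln6)s\le2.16\,s$ on $[0,\frac56]$. Therefore
\[
\ln\frac h{h_0}=\frac n{6d}-\frac12\sum_j\ln(1-s_j)\le\Big(\frac13+8.64\Big)\frac md<\frac{9m}d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
First consider a single replacement. Let $Y$ be a centered normal vector with a nonsingular covariance matrix $T$, independent of $Z$. Let $A$ be a linear map from $\R^d$ into the space where $Y$ takes values. We claim that, for all Borel sets $B$,
\begin{equation}\label{eq:step}
\P(Y+AV\in B)\le\Big(1+\frac{3t^2}d\Big)\P(Y+AZ\in B),\qquad t:=\tr(T^{-1}AA^T).
\end{equation}
Applying $T^{-1/2}$, we may assume that $Y$ is standard normal, with density $\varphi$. Fix $x$ and let $f(v):=\varphi(x-Av)$. The densities of $Y+AV$ and $Y+AZ$ at $x$ are $\E f(V)$ and $\E f(Z)$. Put $C:=AA^T$, $z:=x-Av$, and $q:=z\cdot Cz$, and let $\lambda\le t$ be the largest eigenvalue of $C$. Differentiation in $v$ gives $\Delta f=(q-t)f$ and
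\begin{align*}
\frac{\Delta^2f}f&=(q-t)^2-4\,z\cdot C^2z+2\tr C^2\\
&\ge(q-t)^2-4\lambda q+2\lambda^2=(q-t-2\lambda)^2-4\lambda t-2\lambda^2\ge-6t^2.
\end{align*}
So \eqref{eq:step} follows from Lemma~\ref{lem:defect}.

Now let $n>k$, with not all the $A_i$'s zero. We order the summands so that the values of $t$ are small. Regard $T_j:=\sum_{i\le j}A_iA_i^T$ as operators on the range of $T_n$, where $T_n$ is nonsingular, and proceed for $j=n,n-1,\dots,k+1$. If $T_j$ is nonsingular, the $j$ numbers $\tr(T_j^{-1}A_iA_i^T)$ with $i\le j$ have sum at most $m$. Permute $A_1,\dots,A_j$ so that the last of these numbers is at most $m/j$. Then $A_jA_j^T\le\frac mjT_j$, and so $T_{j-1}\ge(1-\frac mj)T_j$. Thus $T_{j-1}$ is nonsingular and
\begin{equation}\label{eq:order}
\tr\big(T_{j-1}^{-1}A_jA_j^T\big)\le\frac{m/j}{1-m/j}=\frac m{j-m}.
\end{equation}
The subsequent permutations change neither $A_j$ nor $T_{j-1}$.

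Let $S_j:=\sum_{i\le j}A_iZ_i+\sum_{i>j}A_iV_i$, so that $S_n=G$, and take $B\in\mathcal B$. Conditioning on $V_{k+1},\dots,V_n$ and using the hypothesis, we get $\P(S\in B)\le c\,\P(S_k\in B)$. For $k<j\le n$, condition on $V_{j+1},\dots,V_n$ and apply \eqref{eq:step} with $Y=\sum_{i<j}A_iZ_i$. By \eqref{eq:order},
\[
\P(S_{j-1}\in B)\le\Big(1+\frac{3m^2}{d\,(j-m)^2}\Big)\P(S_j\in B).
\]
It remains to combine these inequalities and use $\sum_{j>k}(j-m)^{-2}\le1/(k-m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:defect}]
For $N\ge d$, let $U^{(N)}$ consist of the first $d$ coordinates of a uniform point on the unit sphere in $\R^N$. Recall that the first $N$ coordinates of a uniform point on the unit sphere in $\R^{N+2}$ are uniform in the unit ball of $\R^N$. So, for smooth $h\colon\R^d\to\R$, the divergence theorem in $\R^N$ gives
\[
\frac{\partial}{\partial s}\E h\big(\sqrt s\,U^{(N)}\big)=\frac1{2N}\,\E\Delta h\big(\sqrt s\,U^{(N+2)}\big),\qquad s>0.
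\]
Applying this twice to $F(s):=\E f(\sqrt s\,U)$, we get
\begin{equation}\label{eq:F''}
F''(s)=\frac1{4d(d+2)}\,\E\Delta^2f\big(\sqrt s\,U^{(d+4)}\big).
\end{equation}
Let $Q:=\|Z\|^2$. Since $\E Q=d$, Taylor's formula yields
\begin{equation}\label{eq:taylor}
\E f(Z)-\E f(V)=\E F(Q)-F(d)=\int_0^\infty w(s)F''(s)\,ds,
\end{equation}
where $w(s):=\E(Q-s)1_{\{Q>s\}}$ for $s\ge d$ and $w(s):=\E(s-Q)1_{\{Q<s\}}$ for $s<d$.

Let $p_N$ be the $\chi^2_N$ density. Then $sp_N(s)=Np_{N+2}(s)$ and $(2sp_d(s))'=(d-s)p_d(s)$. The latter identity gives
\[
\E(Q-d)1_{\{Q>s\}}=\E(d-Q)1_{\{Q<s\}}=2sp_d(s).
\]
Also, $Q-s\le\frac sd(Q-d)$ if $s\ge d$, and $s-Q\le\frac sd(d-Q)$ if $s<d$. In both cases,
\[
0\le w(s)\le\frac{2s^2}d\,p_d(s)=2(d+2)\,p_{d+4}(s).
\]
Together with \eqref{eq:F''} and \eqref{eq:taylor}, this implies
\[
\E f(V)-\E f(Z)\le\frac1{2d}\int_0^\infty\E\Big(\Delta^2f\big(\sqrt s\,U^{(d+4)}\big)\Big)_-\,p_{d+4}(s)\,ds.
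\]
By the polar decomposition of a standard normal vector in $\R^{d+4}$, the last integral is $\E(\Delta^2f(Z))_-$.
\end{proof}

As an application, we obtain a counterpart of \cite[Corollary~1]{P16} for elliptically contoured summands, whose ellipsoids may all be different.

\begin{cor}
Let $X_1,\dots,X_n$ be spherically invariant random vectors in $\R^d$, independent of one another and of $Z_1,\dots,Z_n$. Then, for all $m\times d$ matrices $A_1,\dots,A_n$ and all closed convex sets $K\subseteq\R^m$,
\[
\P\Big(\sum_iA_iX_i\notin K\Big)\le c(d,m)\,\P\Big(\frac1{\sqrt d}\sum_i\|X_i\|\,A_iZ_i\notin K\Big).
\]
Here $c(d,m)\le e^{12m/d}$, and $c(d,m)<32$ if $m\le d$.
\end{cor}

To see this, condition on the lengths $\|X_i\|$ and apply \eqref{eq:main} to the matrices $\|X_i\|A_i/\sqrt d$. The choice $X_i=V_i$ shows that no constant smaller than $c(d,m)$ works for all $n$.

If a small additive error is allowed, the critical dimension moves from $d$ to $d^2$. Indeed, the separation argument in the proof of Lemma~\ref{lem:convex}, carried out under $\tP$, gives $\P(S\notin K)\le e\,\P(\sigma G\notin K)$. The relative entropy of the law of $\sigma G$ with respect to that of $G$ is at most $m(\sigma^2-1)^2/4$. So, by Pinsker's inequality and \eqref{eq:sigma},
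\[
\P(S\notin K)\le e\,\P(G\notin K)+\sqrt m/d.
\]
Conversely, if $m/d^2\to\infty$, take the example leading to \eqref{eq:sandwich} with $n=\lfloor m/d\rfloor$. By Chebyshev's inequality and \eqref{eq:sigma}, $\P(R_1+\dots+R_n\ge n)=O(d/n)$. Hence one can have $\P(S\notin K)=1$ while $\P(G\notin K)\to0$.

The numerical constants in \eqref{eq:th1} and \eqref{eq:th2} are not claimed to be optimal, and we do not know whether $c(d,d)\le2e^3/9$ for all $d$. Our lower bounds use non-Euclidean norms, so they do not bear on the conjecture in \cite[Section~4.2]{CLT} about Rademacher sums in Euclidean spaces.

Let us close with results related to \eqref{eq:borel}. For $n=1$, a density bound of this kind, with a better constant, underlies the theorem of Diaconis and Freedman \cite{DF} on projections of the uniform distribution on a sphere. Bobkov and G\"otze \cite{BG} studied when the supremum of the ratio of the density of a normalized i.i.d.\ sum to the normal density tends to $1$. A pointwise Gaussian comparison for the density of a Rademacher sum smoothed by normal noise is given by Zhilova \cite[Lemma~2.6]{Zh}.

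\begin{thebibliography}{99}

\bibitem{BC} Baernstein, A., II and Culverhouse, R.~C. (2002). Majorization of sequences, sharp vector Khinchin inequalities, and bisubharmonic functions. \emph{Studia Math.} \textbf{152} 231--248.

\bibitem{Barthe} Barthe, F. (1998). On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} \textbf{134} 335--361.

\bibitem{BD} Bentkus, V.~K. and Dzindzalieta, D. (2015). A tight Gaussian bound for weighted sums of Rademacher random variables. \emph{Bernoulli} \textbf{21} 1231--1237.

\bibitem{BG} Bobkov, S.~G. and G\"otze, F. (2025). Central limit theorem for R\'enyi divergence of infinite order. \emph{Ann. Probab.} \textbf{53}.

\bibitem{BGH} Bobkov, S.~G., G\"otze, F. and Houdr\'e, C. (2001). On Gaussian and Bernoulli covariance representations. \emph{Bernoulli} \textbf{7} 439--451.

\bibitem{CLT} Chasapis, G., Liu, R. and Tkocz, T. (2022). Rademacher--Gaussian tail comparison for complex coefficients and related problems. \emph{Proc. Amer. Math. Soc.} \textbf{150} 1339--1349.

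\bibitem{DF} Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{23} 397--423.

\bibitem{HTW} He, X., Tkocz, T. and Wyczesany, K. (2023). A sharp Gaussian tail bound for sums of uniforms. arXiv:2305.06235.

\bibitem{LV} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} \textbf{30} 307--358.

\bibitem{NT} Nayar, P. and Tkocz, T. (2018). A multidimensional analogue of the Rademacher--Gaussian tail comparison. \emph{Proc. Amer. Math. Soc.} \textbf{146} 413--419.

\bibitem{P94} Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.} \textbf{22} 357--368.

\bibitem{P16} Pinelis, I. (2016). On a multidimensional spherically invariant extension of the Rademacher--Gaussian comparison. \emph{Electron. Commun. Probab.} \textbf{21}, Paper No.~67.

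\bibitem{Watson} Watson, G.~N. (1959). A note on gamma functions. \emph{Edinburgh Math. Notes} \textbf{42} 7--9.

\bibitem{Zh} Zhilova, M. (2026). Sharp and explicit Berry--Esseen inequalities over convex sets. arXiv:2611.13106.

\end{thebibliography}

\end{document}
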